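# A sharp bound on negative optimal weights in block iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential block iterative method for consistent convex feasibility problems whose weights minimize the distance to a fixed solution. Nikazad and Abbasi stated that, with unrestricted real weights, this method always converges in $\mathbb R^n$. We show that the statement is true for $n\le2$ and false for $n\ge3$, and we determine how negative the weights may be. Let the weights of step $k$ be optimized subject to $w_i\ge-\eta_k$, where $\eta_k\in[0,\infty]$ is nonincreasing. Then the method converges for every consistent finite-dimensional problem if and only if $\sum_k\min\{1,\eta_k\}^2<\infty$. Under this condition the blocks may vary freely, provided each set is used infinitely often. When it fails, there are three convex sets in $\mathbb R^5$ and an open set of starting points whose iterates have a circle of cluster points. We also give a version that needs no solution point. For $\eta_k=(k+1)^{-\alpha}$ it converges in $\mathbb R^n$ if $\alpha>1/2$ and can diverge if $0\le\alpha<1/2$.

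*Keywords:* block iterative methods, convex feasibility problem, optimal weights, quasi-Fejér sequence.

*2020 MSC:* Primary 65K05, 90C25; Secondary 47J25.

## 1. Introduction

The convex feasibility problem (CFP) asks for a common point of finitely many closed convex sets. It arises in image reconstruction and signal recovery, where its size favors methods that project onto the individual sets, see [5]. A block iterative method projects the current point onto a group of sets and moves by a weighted sum of the resulting displacements. This paper concerns the weights for which such a method converges.

The established theory uses nonnegative weights. Aharoni and Censor [2] treat variable convex combinations. Extrapolated steps and more general operators are covered in [9, 8]. Kiwiel [12] combines the projections into surrogate cuts, and Barros, Behling and Guigues [3] project onto an intersection of supporting half-spaces. These analyses rest on Fejér monotonicity: an unperturbed step does not increase the distance to any solution. Weights of both signs occur in acceleration schemes for affine sets [4, 16, 17]. For two general convex sets, the related circumcenter step is preceded in [7] by a centralization step.

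Nikazad and Abbasi [13] proposed, for arbitrary closed convex sets, the real weights that minimize the distance to a fixed solution $x^*$. Their Theorems 3.2 and 3.3 assert that the resulting sequential and simultaneous methods converge. Both proofs end by replacing $x^*$ with a cluster point. This is not justified, since the iterates depend on $x^*$ and may move away from other solutions.

We show that both assertions fail in general, and we replace the sequential one by a necessary and sufficient condition. We impose a lower bound $-\eta_k$ on the weights of step $k$, and no upper bound. For nonincreasing $\eta_k$, convergence on all consistent problems in Euclidean spaces is equivalent to $\sum\min\{1,\eta_k\}^2<\infty$. Sufficiency holds for far more general orders of the blocks than the cyclic one in [13]. It also gives weak convergence in Hilbert space when each set is revisited within a bounded number of steps. To our knowledge, neither the threshold nor the counterexamples have appeared before.

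Sufficiency uses the standard quasi-Fejér technique [10]. Most of the work lies in necessity, where we adapt the spiral valleys known from gradient flows [15, 1]. Circles of cluster points were found for alternating projections between nonconvex sets by Bauschke and Noll [6]. Our sets are convex, and the negative weights play the role of nonconvexity.

Section 2 introduces the algorithms. Section 3 states the main result, Theorem 3.3, and proves the convergence statements, including cases where unrestricted weights are safe. Section 4 constructs the divergent examples. Section 5 treats a version that can be implemented without $x^*$.

## 2. Preliminaries and algorithms

Let $X$ be a real Hilbert space and $B=\{1,\dots,m\}$. Let $C_i\subset X$, $i\in B$, be closed convex sets with $C=\bigcap_i C_i\neq\emptyset$, and fix $x^*\in C$. We write $P_i$ for the projection onto $C_i$ and put $r_i(x)=P_i(x)-x$. The characterization of projections gives

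$$\|r_i(x)\|^2\le\langle r_i(x),c-x\rangle\le\|r_i(x)\|\,\|c-x\|\qquad(c\in C_i).\tag{2.1}$$

A *control* is a sequence of nonempty blocks $I_k\subset B$. It is *fair* if every index lies in infinitely many blocks. It is *intermittent* if, for some $q$, any $q$ consecutive blocks cover $B$. Numbers $\eta_k\in[0,\infty]$ are given, and $\eta_k=\infty$ means that the weights are unrestricted.

**Algorithm 2.1.** SeqBI

**Initialization:** Choose $x^0\in X$.

**Iterative Step:** Let $x^{k+1}$ be the point nearest to $x^*$ in

$$\Psi^k=\Big\{x^k+\sum_{i\in I_k}w_ir_i(x^k):\ w_i\ge-\eta_k\Big\}.$$

With $\eta_k\equiv\infty$ and a control that cycles through a partition $B_1,\dots,B_q$ of $B$, the $x^k$ are the atomic steps of [13, Algorithm 2.1]. Such a partition also gives a parallel version.

**Algorithm 2.2.** SimBI

**Initialization:** Choose $x^0\in X$.

**Iterative Step:** For each $s$, apply the step of Algorithm 2.1 to $x^k$ with the block $B_s$. This gives a point $x^{k,s}$ and weights $w_i$, $i\in B_s$. Let $x^{k+1}$ be the point nearest to $x^*$ in

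$$\Big\{x^k+\sum_{s=1}^q v_s(x^{k,s}-x^k):\ v_sw_i\ge-\eta_k\ \text{ for all } s \text{ and } i\in B_s\Big\}.$$

For Algorithm 2.2 we put $I_k=B$. The simultaneous method of [13] differs from it: there the weights are unrestricted, and the last minimization is over the linear span of the $x^{k,s}$.

All the search sets are nonempty finite-dimensional polyhedra, so the nearest points exist and are unique. Throughout,

$$t_k=\|x^{k+1}-x^k\|,\qquad\rho_k=\max_{i\in I_k}\|r_i(x^k)\|.$$

**Lemma 2.3.** *Both algorithms satisfy*

$$\max\{t_k^2,\rho_k^2\}\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2.$$

*In particular, $(t_k)$ and $(\rho_k)$ are square summable.*

**Proof.** The point $x^{k+1}$ is the projection of $x^*$ onto a convex set containing $x^k$, which gives the bound for $t_k$. For $i\in I_k$, it is at least as close to $x^*$ as $P_i(x^k)$ is. By (2.1), $\|P_i(x^k)-x^*\|^2\le\|x^k-x^*\|^2-\|r_i(x^k)\|^2$. □

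**Remark 2.4.** Fejér monotonicity fails even for $\eta_k\equiv0$. Take the single set $C=(-\infty,0]$, with $x^*=-3$ and $x^0=1$. The optimal weight is $4$, and $x^1=-3$ is farther from $0\in C$ than $x^0$ is.

## 3. Convergence of the block iterative methods

We begin with a lemma that does not depend on how the weights are chosen.

**Lemma 3.1.** *Let $x^{k+1}=x^k+\sum_{i\in I_k}w_i^kr_i(x^k)$ with $w_i^k\ge-\eta_k$. Suppose that $(t_k)$, $(\rho_k)$ and $(\eta_k)$ are square summable.*

*(a) If $X=\mathbb R^n$ and the control is fair, then $(x^k)$ converges to a point of $C$.*

*(b) If the control is intermittent, then $(x^k)$ converges weakly to a point of $C$.*

**Proof.** For $c\in\bigcap_{i\in I_k}C_i$, (2.1) yields

$$\|x^{k+1}-c\|^2=\|x^k-c\|^2+t_k^2-2\sum_{i\in I_k}w_i^k\langle r_i(x^k),c-x^k\rangle\le\|x^k-c\|^2+t_k^2+2m\eta_k\rho_k\|x^k-c\|.$$

The numbers $\epsilon_k=t_k^2+m\eta_k\rho_k$ are summable, and

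$$1+\|x^{k+1}-c\|^2\le(1+\epsilon_k)(1+\|x^k-c\|^2).\tag{3.1}$$

Hence $(x^k)$ is bounded, and $\|x^k-c\|$ converges for each $c\in C$.

(a) Let $\bar x$ be a cluster point. Take any $\delta>0$ such that $d(\bar x,C_i)>2\delta$ whenever $\bar x\notin C_i$. Choose $k_0$ with $\rho_k\le\delta$ for $k\ge k_0$ and

$$(1+\|x^{k_0}-\bar x\|^2)\prod_{k\ge k_0}(1+\epsilon_k)\le1+\delta^2.$$

If $k\ge k_0$ and $\|x^k-\bar x\|\le\delta$, then every $i\in I_k$ satisfies $d(\bar x,C_i)\le2\delta$, so $\bar x\in C_i$. Thus (3.1) applies with $c=\bar x$. By induction, $\|x^k-\bar x\|\le\delta$ for all $k\ge k_0$. Since $\delta$ can be arbitrarily small, $x^k\to\bar x$. Fairness gives $\bar x\in C$.

(b) For every $i$ we have $d(x^k,C_i)\le\sum_{l=k}^{k+q-1}(t_l+\rho_l)\to0$. Therefore all weak subsequential limits belong to $C$. If $c,c'$ are two of them, then $\|x^k-c\|^2-\|x^k-c'\|^2$ converges, and so does $\langle x^k,c-c'\rangle$. Hence $\langle c,c-c'\rangle=\langle c',c-c'\rangle$, and $c=c'$. This is Opial's argument [14]. □

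**Theorem 3.2.** *Suppose that*

$$\sum_{k=0}^\infty\min\{1,\eta_k\}^2<\infty.\tag{3.2}$$

*If $X=\mathbb R^n$, then Algorithm 2.1 with any fair control, and Algorithm 2.2, converge to points of $C$. In a general Hilbert space, Algorithm 2.1 with any intermittent control, and Algorithm 2.2, converge weakly to points of $C$.*

**Proof.** After discarding finitely many steps, $(\eta_k)$ is square summable. Apply Lemmas 2.3 and 3.1. □

Our main result says that (3.2) is the exact condition.

**Theorem 3.3.** *Let $(\eta_k)$ be a nonincreasing sequence in $[0,\infty]$. Algorithm 2.1 converges to a point of $C$ for every consistent CFP in every $\mathbb R^n$, every $x^*\in C$, every fair control and every starting point if and only if (3.2) holds.*

*If (3.2) fails, there are closed convex sets $C_1,C_2,C_3\subset\mathbb R^5$ containing $x^*=0$ with the following property. When the blocks $\{1\}$ and $\{2,3\}$ alternate, the cluster set of $(x^k)$ is a circle of positive radius for every $x^0$ in a nonempty open set.*

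Sufficiency is contained in Theorem 3.2. The second assertion is proved in Section 4.3. Before turning to it, we record cases in which no lower bound is needed. A set is called strictly convex if its boundary contains no nondegenerate segment.

**Theorem 3.4.** *Let $X=\mathbb R^n$ and let the control be fair. Algorithm 2.1 converges to a point of $C$ in each of the following cases:*

*(a) $n\le2$ and $\eta_k\equiv\infty$;*

*(b) each $C_i$ is polyhedral or strictly convex, and $(\eta_k)$ is arbitrary.*

**Proof.** (a) If the vectors $r_i(x^k)$, $i\in I_k$, span $X$ at some step, the iteration reaches $x^*$ and stays there. Otherwise every nonzero step is an exact line search along one $r_i(x^k)$. Its weight is positive by (2.1), so Lemmas 2.3 and 3.1 apply.

(b) Suppose first that some strictly convex $C_i$ has $i\in I_k$ and $r_i(x^k)\ne0$ for infinitely many $k$. For these $k$ put $u^k=r_i(x^k)/\|r_i(x^k)\|$. Since $x^k+\langle u^k,x^*-x^k\rangle u^k\in\Psi^k$,

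$$\langle u^k,x^*-x^k\rangle^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\to0.$$

Along a subsequence, $x^k\to\bar x\in C_i$ and $u^k\to u$. The hyperplane $\bar x+u^\perp$ supports $C_i$ and contains $x^*$. Hence $\bar x=x^*$, and $x^k\to x^*$ by Lemma 2.3.

In the remaining case, only polyhedral sets contribute to the steps for large $k$. Write these sets as finite intersections of half-spaces, and consider all the bounding hyperplanes. Choose a cluster point $\bar x$ lying on as few of them as possible. Let $V$ be the span of the normals of those containing $\bar x$. Let $W$ be a closed ball about $\bar x$, of radius $2\delta$, that meets none of the others.

By minimality, every cluster point in $W$ lies in $\bar x+V^\perp$. Fix $0<\epsilon<\delta/2$. By compactness we can choose $k_0$ such that $\|x^{k_0}-\bar x\|\le\epsilon$ and, for all $k\ge k_0$,

$$t_k,\rho_k\le\delta,\qquad x^k\in W\ \Rightarrow\ \|P_V(x^k-\bar x)\|\le\epsilon.$$

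We take $k_0$ so large that only polyhedral sets contribute from then on. If $k\ge k_0$ and $\|x^k-\bar x\|\le\delta$, then $P_i(x^k)\in W$ for $i\in I_k$, so $r_i(x^k)\in V$. Thus $x^{k+1}\in W$ and $x^{k+1}-x^k\in V$. By induction the $V^\perp$-component of $x^k$ stays fixed and $\|x^k-\bar x\|\le2\epsilon$. Hence $x^k\to\bar x$. Fairness and $\rho_k\to0$ give $\bar x\in C$. □

## 4. Divergence beyond the threshold

In the main example, the first block pushes the iterate slightly into a circular cone. A small negative weight in the second block then returns it to the surface of the cone. Together they imitate gradient descent on a sphere, and we choose the function being minimized so that descent spirals forever.

### 4.1. A spiral valley

Let $S^2$ be the unit sphere of $\mathbb R^3$ and $E$ its equator. Derivatives of functions on $S^2$ are intrinsic. Given $\psi\in C^\infty(S^2)$, a *descent curve* is a continuous, piecewise smooth curve $c$, defined on an interval starting at $0$, such that

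$$\|\dot c+\nabla\psi(c)\|\le\tfrac14\|\nabla\psi(c)\|.$$

Along such a curve,

$$\frac{d}{d\sigma}\psi(c(\sigma))\le-\tfrac34\|\nabla\psi(c(\sigma))\|^2.\tag{4.1}$$

**Lemma 4.1.** *There are a smooth function $\psi\ge0$ on $S^2$, with $\psi,\|\nabla\psi\|,\|\nabla^2\psi\|\le1/10$, and a nonempty open set $U$ on which $0<\psi\le\|\nabla\psi\|$, such that every descent curve starting in $U$ has these properties:*

*(i) it stays in $U$;*

*(ii) $\int(\psi(c)+\|\nabla\psi(c)\|^2)\,d\sigma<\infty$;*

*(iii) if $\psi(c(\sigma))\to0$, then its cluster set is $E$.*

**Proof.** On the open upper hemisphere without the pole, let $\theta$ be the longitude and $\ell$ the reciprocal of the height. Put

$$\chi=\theta-\ell\pmod{2\pi},\qquad F=\ell^3(2+\cos\chi),\qquad\psi=\epsilon\,\zeta\,e^{-F}.$$

Here $\zeta\ge0$ is a smooth cutoff that equals $1$ for $\ell\ge2$ and vanishes near the pole. Extend $\psi$ by zero. The extension is smooth because $F\ge\ell^3$, while all derivatives of $F$ grow polynomially in $\ell$. A small $\epsilon>0$ gives the required upper bounds. Let

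$$U=\{\cos\chi>0,\ F>3\cdot10^6\}.$$

On $U$ we have $\ell>100$ and $\nabla\psi=-\psi\nabla F$. The vector field $Y=\partial_\ell+\partial_\theta$ has length at most $2$ there and annihilates $\chi$. Since $YF=3\ell^2(2+\cos\chi)\ge3F^{2/3}$,

$$\|\nabla F\|\ge F^{2/3}\ge1\quad\text{on }U.\tag{4.2}$$

In particular, $\psi\le\|\nabla\psi\|$ on $U$.

(i) As $\nabla\psi$ vanishes on $E$, we have $\|\dot c\|\le\operatorname{dist}(c,E)$. By Gronwall's inequality the curve cannot reach $E$. By (4.1), $F$ increases while the curve is in $U$. A first exit would therefore occur where $\chi=\pm\pi/2$, and there

$$\nabla F=6\ell^2\nabla\ell\mp\ell^3\nabla\chi.$$

The gradients of $\theta$ and $\ell$ are orthogonal, so $\|\nabla\ell\|\le\|\nabla\chi\|$. Using $6/\ell\le0.06$, we obtain

$$\pm\dot\chi\le\psi\,\ell^3\|\nabla\chi\|^2\Big(-1+0.06+\frac{1.06}{4}\Big)<0.$$

This excludes an exit.

(ii) The integral of $\|\nabla\psi\|^2$ is finite by (4.1). By (4.1) and (4.2), $\dot F\ge\frac34\psi F^{4/3}$. Hence $\int\psi\,d\sigma\le\frac43\int_1^\infty F^{-4/3}\,dF<\infty$.

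(iii) If $\psi\to0$, then $\ell\to\infty$. By (i), a continuous lift of $\chi$ stays bounded. The corresponding lift of $\theta$ tends to infinity, so the curve approaches every point of $E$. □

### 4.2. Three convex sets

For $z\in\mathbb R^3$ put $N(z)=\|z\|(1+\psi(z/\|z\|))$, with $N(0)=0$. Writing $\omega=z/\|z\|$, we have

$$\nabla N(z)=(1+\psi(\omega))\omega+\nabla\psi(\omega).$$

At a unit vector $\omega$, the Hessian of $N$ vanishes on $\omega$ and equals $(1+\psi)I+\nabla^2\psi$ on $\omega^\perp$. Its eigenvalues lie in $[0,1.2]$. Thus $N$ is convex, and so is the positively homogeneous function

$$G(z,\tau)=N(z)-\tau.$$

For $z\neq0$ we have $2\le\|\nabla G\|^2\le3$.

Let $\phi$ be a continuous function that vanishes on $(-\infty,0]$. On $(0,\infty)$, assume that its derivative is locally Lipschitz and nondecreasing, with $0<\phi'\le1/30$. We choose $\phi$ later. In $\mathbb R^5$, with coordinates $(z,\tau,h)$, define

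$$C_1=\{h\ge\phi(G(z,\tau))\},\qquad C_2=\{h\le0\},\qquad C_3=\{\|z\|\le\tau-h\}.$$

These sets are closed and convex, and they contain $x^*=0$.

A *cycle* starts from $x=(R\omega,R,0)$, where $\omega\in U$ and $0<R\le1$. Its first step is $x'=x+w_1r_1(x)$, where $w_1$ is either the optimal weight or $1$. The second option is needed only in Section 5. Its second step is $x''=x'+w_2r_2(x')+w_3r_3(x')$, with unrestricted optimal weights.

**Lemma 4.2.** *Consider a cycle and put $g=R\psi(\omega)$. There are $\gamma>0$ and $\lambda>0$ such that, with $\beta=\phi'(\gamma)$,*

$$\gamma+2\beta\phi(\gamma)\le g\le\gamma+3\beta\phi(\gamma)\le2\gamma,\tag{4.3}$$

$$\beta\phi(\gamma)\le\lambda\le\beta^2g,\qquad\text{and }\ \lambda\ge\beta^2\gamma/2\ \text{ if } w_1\text{ is optimal},\tag{4.4}$$

$$w_1\ge1,\qquad0<w_2<2,\qquad|w_3|\le5\beta.\tag{4.5}$$

*Moreover, $x''=(R'\omega',R',0)$ with $\omega'\in S^2$ and $0<R'\le R$. There is a descent curve $c$ from $\omega$ to $\omega'$, of duration at least $\lambda/(2R)$ and length at most $\lambda/R$, such that*

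$$1-R'/R\le\int\big(\psi(c)+3\|\nabla\psi(c)\|^2\big)\,d\sigma.\tag{4.6}$$

**Proof.** *The first step.* Put $y=(R\omega,R)$, so that $G(y)=g>0$. We have $P_1(x)=(\bar y,\phi(\gamma))$, where $\gamma=G(\bar y)$ and $\bar y=(\bar z,\bar\tau)$ minimizes $\|\cdot-y\|^2+\phi(G(\cdot))^2$. Comparison with $y$ gives $\|\bar y-y\|\le\phi(g)\le R/300$, so $\bar z\ne0$. If $\gamma\le0$, stationarity would give $\bar y=y$, a contradiction. Hence $\gamma>0$, and stationarity reads

$$y-\bar y=\beta\phi(\gamma)v,\qquad v=\nabla G(\bar y)=(a,-1),\quad a=\nabla N(\bar z).$$

By Euler's identity and convexity,

$$\langle v,y\rangle=\gamma+\beta\phi(\gamma)\|v\|^2\le g.$$

Since $G$ is $\sqrt3$-Lipschitz and $\phi(\gamma)\le\beta\gamma$, this proves (4.3).

Now $r_1(x)=\phi(\gamma)(-\beta v,1)$. With $\lambda=w_1\beta\phi(\gamma)$,

$$x'=(z',\tau',h')=(R\omega-\lambda a,\ R+\lambda,\ \lambda/\beta).$$

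The optimal weight is at least $1$ by (2.1), and it gives

$$\lambda=\frac{\beta^2\langle v,y\rangle}{1+\beta^2\|v\|^2}.$$

This proves (4.4). In particular, $\lambda\le R/9000$ and $0<h'\le R/300$.

*The second step.* Put $\omega'=z'/\|z'\|$ and $d=\tau'-\|z'\|$. Then $|d|\le3\lambda=3\beta h'\le h'/10$. Consequently

$$h'>0,\qquad0<(h'-d)/3<\|z'\|.\tag{4.7}$$

At any point satisfying (4.7),

$$r_2(x')=-h'(0,0,1),\qquad r_3(x')=-\frac{h'-d}{3}(\omega',-1,1).$$

Projecting $x'$ onto the orthogonal complement of these two vectors gives

$$x''=(R'\omega',R',0),\quad R'=\frac{\|z'\|+\tau'}2,\quad w_2=1+\frac d{2h'},\quad w_3=-\frac{3d}{2(h'-d)}.\tag{4.8}$$

The bound on $|d|$ gives (4.5). Clearly $R'>0$. Neither step increases the norm, so $R'\le R$.

*The curve.* For $0\le s\le\lambda$ let $z(s)=R\omega-sa$ and $c(s)=z(s)/\|z(s)\|$. Then $0.99R\le\|z(s)\|\le1.01R$, and the segment passes through $\bar z$ at $s=\beta\phi(\gamma)$. Put $\bar\omega=\bar z/\|\bar z\|$ and $\kappa=\|\nabla\psi(\bar\omega)\|$. Since $z(s)\times a=\bar z\times a$,

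$$\|c'(s)\|=\frac{\|\bar z\|\kappa}{\|z(s)\|^2}\le\frac{2\kappa}R.$$

The length of the arc is thus at most $2\kappa\lambda/R\le\min\{\lambda/R,\kappa/4500\}$. The arc contains $\bar\omega$, so the Hessian bound gives, at all its points,

$$0.99\kappa\le\|\nabla\psi(c)\|\le1.01\kappa,\qquad\psi(c)\ge\psi(\bar\omega)-\kappa^2.\tag{4.9}$$

The vector $\|z(s)\|c'(s)+\nabla\psi(c(s))$ is the component of $\nabla N(c(s))-\nabla N(\bar\omega)$ orthogonal to $c(s)$. Its norm is therefore at most $1.2\kappa/4500\le\|\nabla\psi(c(s))\|/4$. In the parameter $d\sigma=ds/\|z(s)\|$, the arc is a descent curve of duration at least $\lambda/(2R)$.

Finally, $R'\ge R-\lambda(\|a\|-1)/2$. By (4.9), at every point of the arc,

$$\|a\|-1\le\psi(\bar\omega)+\kappa^2\le\psi(c)+3\|\nabla\psi(c)\|^2.$$

Integration proves (4.6). □

By Lemma 4.1(i), $\omega'\in U$, so cycles can be repeated indefinitely. We write $x^{2j}=(R_j\omega_j,R_j,0)$ and attach the index $j$ to the quantities of the $j$th cycle.

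**Lemma 4.3.** *For repeated cycles,*

$$\frac1{g_{j+1}}\ge\frac1{g_j}+\frac{\lambda_j}3,\tag{4.10}$$

*and the cluster set of $(x^k)$ is $\{(R_\infty\omega,R_\infty,0):\omega\in E\}$ for some $R_\infty>0$.*

**Proof.** Join the arcs into one descent curve $c$. By (4.6) and Lemma 4.1(ii), $\sum_j(1-R_{j+1}/R_j)<\infty$. Hence $R_j\downarrow R_\infty>0$.

Since $\psi\le\|\nabla\psi\|$ on $U$, (4.1) shows that $1/\psi(c)$ has derivative at least $3/4$. Thus

$$\frac1{\psi(\omega_{j+1})}\ge\frac1{\psi(\omega_j)}+\frac{3\lambda_j}{8R_j}.$$

Together with $R_{j+1}\le R_j\le1$, this gives (4.10).

Suppose that the decreasing sequence $(g_j)$ had a positive limit. Then (4.3) and (4.4) would bound $\lambda_j$ away from zero, contradicting (4.10). So $g_j\to0$ and $\psi(c)\to0$. The arc lengths tend to zero, and Lemma 4.1(iii) shows that $(\omega_j)$ has cluster set $E$. Finally, $\|x^{2j+1}-x^{2j}\|\le2\lambda_j/\beta_j\le g_j\to0$. □

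### 4.3. Proof of Theorem 3.3

Suppose that (3.2) fails. We choose $\phi$ so that the cycles with optimal $w_1$ obey the lower bounds. They are then also the steps of Algorithm 2.1.

Let $b:[0,\infty)\to(0,1/30]$ be the piecewise linear function with

$$b(j)=\tfrac1{30}\min\{1,\eta_{2j+3}\},\qquad j=0,1,\dots$$

Since $(\eta_k)$ is nonincreasing, so is $b$, and $\int_0^\infty b^2=\infty$. Therefore

$$S(t)=\Big(1+\tfrac15\int_0^tb^2\Big)^{-1/3}$$

is a decreasing bijection from $[0,\infty)$ onto $(0,1]$. Define $\phi$ by $\phi'(S(t))=b(t)$, and by $\phi'(s)=b(0)$ for $s\ge1$. It has the properties required in Section 4.2. Since $S'=-S^4b^2/15$,

$$15\int_s^1\frac{du}{u^4\phi'(u)^2}=S^{-1}(s)\qquad(0<s\le1).\tag{4.11}$$

The function $\Gamma(s)=s+3\phi(s)\phi'(s)$ is an increasing, locally Lipschitz bijection of $(0,\infty)$. Put $s_j=\Gamma^{-1}(g_j)\le1/10$. By (4.3), $s_j\le\gamma_j$ and

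$$\gamma_j+2\beta_j\phi(\gamma_j)\le\Gamma(s_j)\le\gamma_j+3\phi(\gamma_j)\phi'(s_j).$$

Hence

$$\phi'(s_j)\le\beta_j\le\tfrac32\phi'(s_j).\tag{4.12}$$

From (4.10), (4.4) and (4.12),

$$\int_{s_{j+1}}^{s_j}\frac{\Gamma'(s)}{\Gamma(s)^2}\,ds\ge\frac{\lambda_j}{3}\ge\frac{s_j\phi'(s_j)^2}6.$$

As $\Gamma(s)\ge s$ and $s\phi'(s)^2$ is increasing, it follows that

$$1\le6\int_{s_{j+1}}^{s_j}\frac{\Gamma'(s)}{s^3\phi'(s)^2}\,ds.$$

Almost everywhere, $\Gamma'\le2+3\phi\phi''$. Summing over the first $j$ cycles, we get

$$j\le12\int_{s_j}^1\frac{ds}{s^3\phi'(s)^2}+\frac{18}{s_j^3}\int_{s_j}^1\frac{\phi\phi''}{(\phi')^2}\,ds.$$

The last integrand is the derivative of $s-\phi(s)/\phi'(s)$, which lies in $[0,s]$. The last integral is therefore at most $1$. Also $s_j^{-3}\le4\int_{s_j}^1s^{-4}ds$ and $72\le(\phi')^{-2}$. By (4.11),

$$j\le13\int_{s_j}^1\frac{ds}{s^4\phi'(s)^2}\le S^{-1}(s_j).$$

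Thus $\phi'(s_j)\le b(j)$. By (4.5) and (4.12), the only weight of cycle $j$ that can be negative satisfies

$$|w_3|\le5\beta_j\le\tfrac14\min\{1,\eta_{2j+3}\}<\eta_{2j+1}.\tag{4.13}$$

All the lower bounds are respected. Lemma 4.3 now gives a circle of cluster points for every $x^0=(R_0\omega_0,R_0,0)$ with $\omega_0\in U$ and $0<R_0<1$.

Finally, perturb such an $x^0$ slightly in $\mathbb R^5$. The first step has weight at least $1$ and depends continuously on $x^0$, because $r_1(x^0)\neq0$. The strict inequalities (4.7) persist, so (4.8) remains valid, with weights larger than $-\eta_1$. Hence $x^2=(R\omega,R,0)$ with $\omega\in U$ and $0<R<1$. Count cycles from $x^2$. The second step of cycle $j$ then has the lower bound $-\eta_{2j+3}$, which (4.13) also respects. Lemma 4.3 applies again. □

**Remark 4.4.** The proof of [13, Theorem 3.2] also assumes that the weights are bounded. Adding this hypothesis would not save the statement. For $\eta_k\equiv\infty$ our function is $\phi(s)=\max\{s,0\}/30$. All three sets are then cones, $w_1=1$, and the weights of every cycle lie in $[-1/6,2]$.

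### 4.4. Unrestricted weights in lower dimensions

We now show that Theorem 3.4(a) cannot be extended to $n=3$. Let $\Lambda=\{(z,\tau)\in\mathbb R^2\times\mathbb R:\|z\|\le\tau\}$. For $j\ge1$ put

$$\theta_j=1+\tfrac12+\dots+\tfrac1j,\qquad e_j=(\cos\theta_j,\sin\theta_j),\qquad u_j=(e_j,-1).$$

The $e_j$ are distinct, because the $\theta_j$ are distinct rationals. Let $\xi_j$ be the unit vector in the direction of $(e_j,\cos(1/j))$. Then $\xi_j\notin\Lambda$ and $\langle u_j,\xi_{j+1}\rangle=0$. The cluster set of $(\xi_j)$ is a circle. The numbers $\mu_j=\langle\xi_j,\xi_{j+1}\rangle\in(0,1)$ satisfy $1-\mu_j\sim1/(4j^2)$.

**Lemma 4.5.** *Let $R_j\to R>0$ with $\liminf_j j(R_j-R)>0$, and put $a_j=R_j\xi_j$. There is a closed convex set $D$, with $0\in D\subset\Lambda$, such that $a_j-P_\Lambda(a_j)$ and $a_j-P_D(a_j)$ span $\xi_{j+1}^\perp$ for all large $j$.*

**Proof.** The point $p_j=P_\Lambda(a_j)=a_j-d_ju_j$ is a positive multiple of $(e_j,1)$, and $0<d_j=O(j^{-2})$. Hence $\|p_j\|>R$ for all $j\ge j_0$, and we use only these indices. The cluster points of $(p_j)$ lie on the circle $K=\{x\in\partial\Lambda:\|x\|=R\}$.

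Let $\nu_j=p_j-\langle p_j,\xi_{j+1}\rangle\xi_{j+1}$. This vector is nonzero and orthogonal to $u_j$ and $\xi_{j+1}$, and $\langle\nu_j,p_j\rangle>0$. We choose $\epsilon_j>0$ inductively and set

$$p_j'=p_j-\epsilon_j\nu_j-\epsilon_j^{3/2}u_j,\qquad L_j(x)=\langle a_j-p_j',x-p_j'\rangle.$$

For small $\epsilon_j$, the point $p_j'$ is interior to $\Lambda$, since $\partial\Lambda$ is smooth at $p_j$ with outer normal $u_j$. Consider the compact set

$$Q_j=\{0\}\cup K\cup\{p_l':l<j\}\cup\{p_l:l>j\}.$$

Uniformly on $Q_j$, as $\epsilon_j\to0$,

$$L_j(x)=d_j\langle u_j,x\rangle+\epsilon_j\langle\nu_j,x-p_j\rangle+O(\epsilon_j^{3/2}).$$

The first term is nonpositive on $Q_j$. It vanishes only at $0$ and at $Rp_j/\|p_j\|$, and at both points $\langle\nu_j,x-p_j\rangle<0$. By compactness, $L_j<0$ on $Q_j$ for small $\epsilon_j$. For $l<j$ we have $p_j\in Q_l$, so a small $\epsilon_j$ also ensures $L_l(p_j')<0$.

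Let $D$ be the closed convex hull of $0$ and all the $p_j'$. Each $L_j$ is nonpositive on $D$, so $P_D(a_j)=p_j'$. The two vectors in the statement thus have the same span as $u_j$ and $\nu_j$. □

**Theorem 4.6.** *For the sequential method of [13] in $\mathbb R^3$, and for the simultaneous method of [13] in $\mathbb R^4$, there are a consistent CFP with two sets forming one block, a solution $x^*$ and a starting point for which the iterates have a circle of cluster points.*

**Proof.** For the sequential method, take $R_1=1$ and $R_{j+1}=\mu_jR_j$. Then $R_j\to R>0$ and $R_j-R\sim R/(4j)$, so Lemma 4.5 applies. With the sets $\Lambda,D$ and $x^*=0$, a step from $a_j$ is the projection onto the line $\mathbb R\xi_{j+1}$. It produces $a_{j+1}$. Start at $a_{j_0}$.

For the simultaneous method, take $\sigma_1=1/2$, $\sigma_{j+1}=\mu_j\sigma_j$ and $R_j=\sigma_j/(1+\sigma_j^2)$. Lemma 4.5 applies again. Use the sets $\Lambda\times\mathbb R$ and $D\times\mathbb R$, with $x^*=(0,0,0,1)$. Put $y_j=(\sigma_j\xi_j,1)/(1+\sigma_j^2)$. The block step sends $y_j$ to $(\sigma_{j+1}\xi_{j+1},1)/(1+\sigma_j^2)$. The projection of $x^*$ onto the span of this point is $y_{j+1}$. Start at $y_{j_0}$. □

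Appending zero coordinates carries both examples to higher dimensions.

## 5. Implementation without a solution point

As noted in [13], the dependence on $x^*$ obstructs the use of optimal weights for nonlinear sets. Lemma 3.1 also covers a computable substitute. For finite $\eta_k$, let

$$\Phi_k(w)=2\sum_{i\in I_k}w_i\|r_i(x^k)\|^2-\Big\|\sum_{i\in I_k}w_ir_i(x^k)\Big\|^2.$$

**Algorithm 5.1.**

**Initialization:** Choose $x^0\in X$.

**Iterative Step:** Let $w^k$ maximize $\Phi_k$ subject to $w_i\ge-\eta_k$, and put $x^{k+1}=x^k+\sum_{i\in I_k}w_i^kr_i(x^k)$.

For $\eta_k=0$ this is the known projection onto an intersection of supporting half-spaces [12, 3]. If the sets of the block are affine subspaces, or cones with vertex $x^*$, the first inequality in (2.1) is an equality for $c=x^*$. Then $\Phi_k$ is exactly the decrease of the squared distance to $x^*$, and the step agrees with that of Algorithm 2.1.

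**Theorem 5.2.** *Algorithm 5.1 is well defined.*

*(a) If $\sum\eta_k^2<\infty$, it converges to a point of $C$ when $X=\mathbb R^n$ and the control is fair. It converges weakly to a point of $C$ when the control is intermittent.*

*(b) If $\eta_k\ge\eta(k+1)^{-\alpha}$, where $\eta>0$ and $0\le\alpha<1/2$, it diverges for some consistent CFP in $\mathbb R^5$ with two alternating blocks and some starting point.*

**Proof.** For admissible $w$, (2.1) gives

$$\Big\|x^k+\sum_iw_ir_i(x^k)-x^*\Big\|^2\le\|x^k-x^*\|^2-\Phi_k(w)+2m\eta_k\rho_k\|x^k-x^*\|.\tag{5.1}$$

Thus $\Phi_k$ is bounded above on the admissible polyhedron. A quadratic function that is bounded above on a nonempty polyhedron attains its maximum there [11].

(a) Comparison with the coordinate vectors gives $\Phi_k(w^k)\ge\rho_k^2$. Comparison with $sw^k$ as $s\uparrow1$ gives $\sum_iw_i^k\|r_i(x^k)\|^2\ge t_k^2$, so $\Phi_k(w^k)\ge t_k^2$. The last term of (5.1) is at most $\rho_k^2/2+2m^2\eta_k^2\|x^k-x^*\|^2$. Hence

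$$\|x^{k+1}-x^*\|^2\le(1+2m^2\eta_k^2)\|x^k-x^*\|^2-\tfrac12\Phi_k(w^k).$$

The iterates are therefore bounded and $\sum_k\Phi_k(w^k)<\infty$. Apply Lemma 3.1.

(b) Choose an integer $p\ge2$ with $\alpha'=(p-1)/(2p)>\alpha$. Use the sets of Section 4.2 with $\phi'(s)=\min\{s,1\}^{p-1}/30$. For the block $\{1\}$ the maximizing weight is $1$. Since $C_2$ and $C_3$ are cones, unrestricted maximization produces the cycles with $w_1=1$.

By (4.3) and (4.4), $\lambda_j\ge3Ag_j^{2p-1}$ for some $A>0$ depending only on $p$. Then (4.10) gives $g_{j+1}^{-2p}\ge g_j^{-2p}+A$. In cycle $j$ we therefore have

$$|w_3|\le5\beta_j\le g_j^{p-1}\le(g_0^{-2p}+Aj)^{-\alpha'}.$$

Take $R_0$, and hence $g_0$, small. Since $\alpha'>\alpha$, the right side is then at most $\eta(2j+2)^{-\alpha}$ for all $j$. The lower bounds are respected, and Lemma 4.3 gives divergence. □

## 6. Conclusions

Unrestricted optimal weights give a convergent sequential method in the plane, and for polyhedral or strictly convex sets in $\mathbb R^n$. They can fail for general convex sets in $\mathbb R^3$. Among nonincreasing sequences $(\eta_k)$, the bounds $w_i\ge-\eta_k$ restore convergence on all consistent finite-dimensional problems exactly when $\sum\min\{1,\eta_k\}^2<\infty$. For Algorithm 2.2 we have proved only that this condition is sufficient. For the computable Algorithm 5.1 the critical decay exponent is $1/2$, and the borderline case $\eta_k=(k+1)^{-1/2}$ remains open.
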